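# The Cost of Dividing the Dimension in Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer over dimension has been proposed for quadratic discriminant analysis (QDA) when the dimension $p$ is comparable to the sample size. We determine how many bits two blocks of coordinates must exchange for any such method to work, allowing arbitrary interaction, computation and sample size. Let the two covariance matrices differ by at least $\rho$ in $s$ unknown directions. Training a classifier then costs $\Theta(\rho^{-4}p\log(p/s))$ bits. If the blocks may use the new observation while they communicate, the cost for fixed small $\rho$ falls to $\Theta(p^2/s^2)$ when $s\gtrsim\sqrt p$, but remains $\Theta(p\log p)$ when $s\le p^{1/2-\epsilon}$. The transition is at the "hard" case of moderate-dimensional QDA. As a consequence, detecting a single canonical correlation between two blocks costs $\Theta(p\log p)$ bits, so the logarithm in the power method cannot be removed by any protocol. The lower bounds come from planting additional correlations and using the rotational symmetry that this creates.

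## 1 Introduction

Let $z$ be a new observation from one of two $p$-variate classes with covariance matrices $\Sigma_1$ and $\Sigma_2$, and let $n$ labelled observations from each class be available. When the classes differ through their covariances, the standard classifier is QDA. Its behavior for large $p$ has been studied both with sparsity assumptions [20] and without them [2, 21].

Yang and Cheng [21] took $p$ proportional to $n$ and corrected QDA for the effect of dimension. For equal means, the error of their rule is governed by the number $s$ of directions in which the covariances differ appreciably. It tends to $0$ if $s\gg\sqrt p$ and to $1/2$ if $s\ll\sqrt p$. For the "hard" case $s\asymp\sqrt p$, they proposed to divide the coordinates into blocks, compute in each block a score involving $z$, and screen the scores. The evidence for this proposal was numerical and concerned diagonal covariance matrices.

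Without structural assumptions, the difference between the classes may lie entirely in correlations between blocks. How much must the blocks then tell each other, and what is gained by using $z$ in the exchange?

Inference from data divided by coordinates goes back to Ahlswede and Csiszár [1]. Hadar, Liu, Polyanskiy and Shayevitz [8] determined the interactive cost of estimating one correlation. Later work treats a vector against a scalar [15], covariance estimation [14, 18], and high-dimensional estimation with distributed features [22]. Division over samples is a different problem; see [3, 6]. The usual lower bound compares the information a task requires with the largest amount one bit can supply. For correlations of constant size, that comparison stops at order $p$ in our problem. Simchowitz, El Alaoui and Recht [16] proved that principal component analysis needs order $\log p$ matrix–vector products, but their result does not cover arbitrary messages. To our knowledge, no bound of order $p\log p$ was known for general protocols in this setting.

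We answer both questions for two blocks. For a fixed small separation in each of the $s$ directions, the optimal numbers of bits have the following orders.

| | $s\le p^{1/2-\epsilon}$ | $s\asymp\sqrt p$ | $\sqrt p\ll s\le p/2$ |
|---|---|---|---|
| classifier trained before $z$ is seen | $p\log p$ | $p\log p$ | $p\log(p/s)$ |
| $z$ used during the exchange | $p\log p$ | $p$ | $p^2/s^2$ |

Every entry is attained in polynomial time with $n=O(p)$, and none improves with more observations.

Section 2 gives the model and two protocols. Section 3 states the lower bounds and explains their mechanism. All proofs are in Appendix A.

## 2 Methodology – Divide and Conquer over Dimension

We work under the following conditions.

**Condition 2.1** [Population]. The classes are $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$, and the eigenvalues of both matrices lie in $[1/2,2]$. The difference $\Delta=\Sigma_1-\Sigma_2$ has at least $s$ eigenvalues of modulus at least $\rho$. Here $1\le s\le p/2$ and $0<\rho\le1/2$.

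**Condition 2.2** [Division]. We have $p=2d$. Site 1 holds the first $d$ coordinates of every observation, and site 2 holds the rest. Both know the training labels. They exchange at most $B$ bits. Each bit may depend arbitrarily on the sender's data, the earlier bits and shared randomness.

The misclassification rate $R$ is the average of the two error probabilities, including the randomness of the training data.

**Condition 2.3** [Separation]. A target rate $\eta\in(0,1/2)$ is fixed, and $s\rho^2$ exceeds a sufficiently large constant depending on $\eta$.

A condition of this kind is needed even when the parameters are known.

We distinguish two tasks.

- In the first, the sites see only training data. At the end, site 2 outputs a classifier on $\mathbb R^p$, which may depend on all of its own data.
- In the second, each site also holds its half of the new observation, and the last bit is the predicted label.

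Let $B^T$ and $B^N$ be the smallest budgets for which these tasks can be solved, for some $n$, with $R\le\eta$ for every pair in Condition 2.1. Clearly $B^N$ concerns one prediction, while $B^T$ concerns a reusable rule.

Below, $c$ and $C$ are positive absolute constants. The constants in $\lesssim$ and $\asymp$ may depend on $\eta$. *Rounding* means unbiased random rounding to one of the two nearest grid points.

### 2.1 Training by quantized power iteration

Let $S_1,S_2$ be the sample second-moment matrices, and put $\varepsilon_1=10^{-3}$. Given a public unit vector $v$, the sites approximate $S_av$ in two exchanges. First they send their partial inner products of $v$ with the observations of class $a$, rounded to integers. Each site then computes its half of the product and sends it, rounded to the grid of mesh $\varepsilon_1\rho/\sqrt p$.

We use these products in a noisy power method, in the spirit of [9], to find $k=\lceil1600/(\eta\rho^2)\rceil$ orthonormal directions.

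- **Step 1.** Let $Q$ project onto the orthogonal complement of the directions already found. Draw a uniform unit vector $v_0$ in its range.
- **Step 2.** Compute $y_t\approx Q(S_1-S_2)v_t$. Stop if $|y_t|\ge0.4\rho$, and otherwise put $v_{t+1}=y_t/|y_t|$. Restart if $y_t=0$, or after $\lceil\log_2(8\sqrt{p/s})\rceil$ steps without stopping.
- **Step 3.** On stopping, normalize the nonzero vectors among $v_t\pm y_t/|y_t|$. Keep the one, $w_j$, with the larger estimated value of $|w^{\mathsf T}(S_1-S_2)w|$. Record the estimated sign $e_j$ of this quadratic form and the estimate $c_j$ of $w_j^{\mathsf T}(S_1+S_2)w_j/2$.
- **Step 4.** Once $k$ directions are found, choose class 1 when $\sum_j e_j\{(w_j^{\mathsf T}z)^2-c_j\}>0$.

**Proposition 2.1.** *Under Conditions 2.1–2.3, this protocol attains $R\le\eta$ with $n\lesssim p/\rho^2$ and $B\lesssim\rho^{-4}p\log(p/s)$. The same bounds hold for the second task.*

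### 2.2 Using the new observation

The form $z^{\mathsf T}(S_1-S_2)z$ depends only on the inner products of $z$ with the training observations. The sites can therefore estimate it without finding any discriminating direction. They calibrate it on one held-out observation from each class.

**Proposition 2.2.** *Under Conditions 2.1–2.3, the second task can be solved with $R\le\eta$ and $n,B\lesssim p^2/(s^2\rho^4)$.*

## 3 Communication Complexity Results

For a square matrix $M$ with $\|M\|<1$, write
$$\mathsf N_M=N\left(0,\begin{pmatrix}I&M\\M^{\mathsf T}&I\end{pmatrix}\right).$$
Our difficult pairs of classes are $\mathsf N_M$ and $\mathsf N_{-M}$, where
$$M=\alpha UV^{\mathsf T},\qquad \alpha=\rho/2,\tag{3.1}$$
and $U,V$ are independent uniform $d\times r$ frames, that is, matrices with orthonormal columns. Condition 2.1 holds whenever $2r\ge s$. Each site alone sees standard Gaussian noise.

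### 3.1 The cost of training a classifier

We begin with a bound for estimation.

**Lemma 3.1.** *Let $0<\alpha\le1/4$ and $r\le c_0d$, where $c_0$ is a small absolute constant. The sites run a $B$-bit protocol on any number of observations from $\mathsf N_{\alpha UV^{\mathsf T}}$. Site 2 then receives one complete observation from $\mathsf N_{\beta UV^{\mathsf T}}$, where $\beta\in[-1/2,1/2]$ is an independent random variable. If it outputs $\widehat M$ with $\|\widehat M\|_F\le1$, then*
$$\mathbb E\big(\operatorname{tr}U^{\mathsf T}\widehat MV\big)_+^2\le C\,\frac{1+\alpha^2B/d}{\log(d/r)}.$$

To prove this, we plant $r$ further correlations. The protocol has not been steering toward them, so the relative entropy cost is only $O(r+\alpha^2rB/d)$. In the enlarged model, the old and new directions can be rotated into one another. A successful estimator favors the old directions very strongly, and under this symmetry such a preference has probability polynomially small in $r/d$. This produces the logarithm. The use of rotations is inspired by Fernique's argument [7].

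The extra observation allows us to turn any useful classifier into such an estimator.

**Theorem 3.1.** *Under Conditions 2.1–2.3,*
$$B^T\asymp\frac{p}{\rho^4}\log\frac ps .$$

**Remark 3.1.** For fixed $\rho$, the classifier of Section 2.1 can be described in $O(p)$ bits. The logarithm is therefore the cost of finding the classifier. It does not come from numerical precision or the size of the output.

### 3.2 The cost of classifying one observation

A protocol that outputs one label need not estimate anything, so we turn to testing. Suppose each site holds $m\ge3$ coordinates. Under the null, the observations follow $\mathsf N_0$. Under the alternative, they follow $\mathsf N_{\alpha uv^{\mathsf T}}$, where $u,v$ are independent uniform unit vectors, drawn once. Let $\operatorname{Adv}(m,\alpha,B)$ be the largest total variation distance between the two laws of the transcript, over all sample sizes and $B$-bit protocols.

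**Lemma 3.2.** *There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $B\le m$,*
$$\operatorname{Adv}(m,\alpha,B)\le C\alpha^2\sqrt B/m+Ce^{-m/2}.$$

**Lemma 3.3.** *For $0<\alpha\le1/4$ and every $B$,*
$$\operatorname{Adv}(m,\alpha,B)\le e^{C(1+B/m)}\,\frac{\log^5m}{\sqrt m}.$$

Both proofs compare the likelihood ratios $L_1$ and $L_2$ for one and two planted correlations. After some columns of the data are published, we show that $L_2$ is nearly at least $L_1^2$. Since both have mean one, $L_1$ must be close to one. Publishing variables to weaken dependence is the pinning idea of [12, 13].

**Theorem 3.2.** *Suppose Conditions 2.1–2.3 hold.*

*(i) If $\rho\le2\alpha_0$, then*
$$\min\Big\{p,\frac{p^2}{s^2\rho^4}\Big\}\lesssim B^N\lesssim\frac{p^2}{s^2\rho^4}.$$
*In particular, $B^N\asymp p^2/(s^2\rho^4)$ when $s\rho^2\ge\sqrt p$.*

*(ii) For every $\rho\le1/2$,*
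$$B^N\ge c\,p\log\frac{(1-2\eta)\sqrt p}{s\log^5p}-Cp .$$
*In particular, for fixed $\rho,\epsilon>0$ and $s\le p^{1/2-\epsilon}$, we have $B^N=\Theta(p\log p)$ as $p\to\infty$.*

Theorems 3.1 and 3.2 give the table in Section 1. Lemma 3.3 also settles a more basic problem.

**Corollary 3.1.** *Fix $\alpha\in(0,1/4]$. Testing $\mathsf N_0$ against $\{\mathsf N_{\alpha uv^{\mathsf T}}:|u|=|v|=1\}$, with both error probabilities at most $\eta$, costs $\Theta(p\log p)$ bits as $p\to\infty$.*

**Remark 3.2.** The lower bounds apply to any number of blocks that can be grouped into two halves, and they count only the bits crossing between the halves. Subgroup screening in [21] combines $O(\sqrt p)$ scores. If each score is sent with $O(\log p)$ bits, then (A.16) below shows that its worst-case error tends to $1/2$ for $s\asymp\sqrt p$ and $\rho\le2\alpha_0$. On the other hand, the idea of using $z$ before combining the blocks is provably valuable. In the hard case it saves a factor of order $\log p$.

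**Remark 3.3.** We do not determine the leading constants. For fixed small $\rho$ and $p^{1/2-o(1)}\le s\ll\sqrt p$, our upper and lower bounds on $B^N$ can differ by a factor up to $\log p$.

## Appendix A. Proof of the main results

### A.1 Preliminary knowledge

Densities, inner products and $L^q$ norms on Euclidean spaces refer to the standard Gaussian measure $\gamma$. Put
$$\operatorname{Ent}f=\int f\log f\,d\gamma,\qquad T_\alpha f(x)=\mathbb Ef(\alpha x+\sqrt{1-\alpha^2}\,Z),\quad Z\sim\gamma .$$
Two standard Gaussian arrays are *$\alpha$-correlated* if corresponding entries form independent Gaussian pairs with correlation $\alpha$. A function of a matrix is *invariant* if right multiplication by orthogonal matrices leaves it unchanged.

Write $D$ for relative entropy and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le H\le\sqrt D$ and the variational inequalities
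$$D(Q\|P)\ge\mathbb E_Q\varphi-\log\mathbb E_Pe^\varphi,\qquad D(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2.\tag{A.1}$$
We also use four standard facts.

**(F1) Protocols.** Let $X,Y$ be the two data matrices, with observations as rows. Fix the shared randomness, and allow private randomness. A transcript $\pi$ has conditional probability $a_\pi(X)b_\pi(Y)$, with both factors in $[0,1]$.

Let $P_0$ make $X,Y$ independent and standard Gaussian. Given $\pi$, they remain independent, with densities $f,g$ satisfying
$$\operatorname{Ent}f+\operatorname{Ent}g\le\log(\|f\|_\infty\|g\|_\infty)\le\log\frac1{P_0(\pi)}.$$
The right side has mean at most $B$. Under any other coupling of $X$ and $Y$, Cauchy–Schwarz bounds the probability of $\pi$ by $P_0(\pi)^{1/2}$. These statements also hold conditionally on any part of the input that is independent of the rest.

**(F2) Superadditivity.** For independent variables $W_i$, we have $\sum_iI(W_i;\omega)\le I((W_i)_i;\omega)$. If $X$ has $m$ columns and density $f$, and $f_U$ is the density of $XU$, then a uniform $m\times t$ frame satisfies $\mathbb E\operatorname{Ent}f_U\le(t/m)\operatorname{Ent}f$. This is Shearer's inequality in a random basis.

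**(F3) Hypercontractivity.** A polynomial of degree $k$ satisfies $\|h\|_q\le(q-1)^{k/2}\|h\|_2$ for $q\ge2$. Hence the degree-$k$ Hermite component of any $h$ satisfies $\|h^{=k}\|_2\le3^{k/2}\|h\|_{4/3}$ and $\|h^{=k}\|_4\le3^k\|h\|_{4/3}$.

**(F4) Concentration.** If $\varphi$ is $L$-Lipschitz in Frobenius norm on $SO(d)$, $d\ge2$, then $\log\mathbb Ee^{\varphi-\mathbb E\varphi}\le CL^2/d$; see [11, Chapter 5].

We quote two further results.

**Lemma A.1** ([5, Theorem 1]). *Let $\xi_1,\dots,\xi_q$ be jointly Gaussian vectors, each standard, with joint covariance at most $\Lambda I$. Then $\mathbb E\prod_ih(\xi_i)\le\|h\|_\Lambda^q$ for every $h\ge0$.*

**Lemma A.2** ([19, Theorem 5.58]). *Let $\Lambda$ be the largest eigenvalue of the Gram matrix of $q\le m$ independent uniform unit vectors in $\mathbb R^m$. For $x\ge0$,*
$$\mathbb P\big(\sqrt\Lambda>1+C\sqrt{q/m}+x\big)\le2e^{-cmx^2}.$$

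The next lemma is an entropy form of the Gaussian correlation inequality of Chakrabarti and Regev [4].

**Lemma A.3.** *For bounded densities $f,g$ on $\mathbb R^N$ and $|\alpha|\le1/3$,*
$$-\int g\log T_\alpha f\,d\gamma-\int g\log T_{-\alpha}f\,d\gamma\le5\alpha^2(\operatorname{Ent}f+\operatorname{Ent}g).$$

*Proof.* Assume $\alpha\ne0$. Let $\Phi,\Psi$ be the optimal transport maps from $\gamma$ to $f\gamma$ and $g\gamma$. Talagrand's inequality [17] gives $\|\Phi-\mathrm{id}\|_2^2\le2\operatorname{Ent}f$, and likewise for $\Psi$.

Take $\alpha$-correlated $Z,Z'$, and put $\xi=\Phi(Z)$ and $\xi'=\Psi(Z')$. Let $\mathcal M$ be the density of $(Z,Z')$. Apply (A.1) conditionally on $\xi'$, with test function $\log f$ and reference law $N(\alpha\xi',(1-\alpha^2)I)$. This gives
$$-\int g\log T_\alpha f\,d\gamma\le I(\xi;\xi')-\mathbb E\log\mathcal M(\xi,\xi')\le\frac{\alpha^2(\|\Phi\|_2^2+\|\Psi\|_2^2)-2\alpha\langle\Phi,T_\alpha\Psi\rangle}{2(1-\alpha^2)},$$
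where we used $I(\xi;\xi')\le I(Z;Z')=-\frac N2\log(1-\alpha^2)$.

Add the same bound for $-\alpha$. The sum is
$$\frac{\alpha^2}{1-\alpha^2}\big(\|\Phi\|_2^2+\|\Psi\|_2^2-2\langle\Phi,\mathcal A\Psi\rangle\big),\qquad\mathcal A=\frac{T_\alpha-T_{-\alpha}}{2\alpha}.$$
The operator $\mathcal A$ is a self-adjoint contraction that fixes $\mathrm{id}$. The bracket is therefore unchanged when $\mathrm{id}$ is subtracted from both maps, and so it is at most $4(\operatorname{Ent}f+\operatorname{Ent}g)$. ∎

Let $\sigma$ denote uniform measure on a sphere. For $\psi\ge0$ on $S^{m-1}$, let $\psi_W$ be its average over the unit sphere of a uniform $b$-dimensional subspace $W$. Part (a) below is a moment version of the sampling theorem of Klartag and Regev [10].

**Lemma A.4.**

*(a) If $\int\psi\,d\sigma\le1$, $\psi\le e^{2J}$, $J\ge1$ and $b\ge qJ^2$ for a positive integer $q$, then $\mathbb E\psi_W^q\le C^q$.*

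*(b) If $\sigma(A)\le e^{-J}$ and $b=t+1\ge3$, then $\mathbb E(1_A)_W^2\le(2t/J)^{t/2}\sigma(A)$.*

*Proof.* Extend $\psi$ to be constant on rays. Realize $W$ as the span of a standard Gaussian $m\times b$ matrix $Z$. For uniform $w\in S^{b-1}$, we have $\psi_W=\mathbb E[\psi(Zw)\mid W]$. Jensen's inequality and Lemma A.1 give
$$\mathbb E\psi_W^q\le\mathbb E\prod_{i\le q}\psi(Zw_i)\le\mathbb E\|\psi\|_\Lambda^q,$$
where $\Lambda$ is the top Gram eigenvalue of independent uniform $w_1,\dots,w_q$.

In (a), $\|\psi\|_\Lambda\le e^{2J(1-1/\Lambda)}\le e^{4J(\sqrt\Lambda-1)}$. Lemma A.2 bounds the expectation by $C\exp(CqJ\sqrt{q/b}+Cq^2J^2/b)\le C^q$.

In (b), take $q=2$ and put $\chi=w_1^{\mathsf T}w_2$. Then $\Lambda=1+|\chi|$, so $\|1_A\|_\Lambda^2\le\sigma(A)e^{-J(1-\chi^2)/4}$. Since $1-\chi^2\sim\operatorname{Beta}(t/2,1/2)$, we have $\mathbb P(1-\chi^2\le x)\le x^{t/2}$. Integration gives the factor $\Gamma(t/2+1)(4/J)^{t/2}\le(2t/J)^{t/2}$. ∎

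**Lemma A.5.** *Let $K$ be a symmetric $2r\times2r$ matrix with $\|K\|_F\le1$, and let $P$ be a uniform projection of rank $r$. For all $y>0$ and all $\varepsilon$ below an absolute constant,*
$$\mathbb P\big\{\operatorname{tr}((2P-I)K)\ge y,\ \|(I-P)K\|_F\le\varepsilon\big\}\le2\varepsilon^{ry^2/16}.$$

*Proof.* Order the eigenvalues $\mu_i$ of $K$ by decreasing modulus. Put $k=\lfloor y^2/4\rfloor$, and obtain $K_0$ by setting the first $k$ eigenvalues to zero. These eigenvalues contribute at most $\sqrt k\le y/2$ to the trace.

Suppose first that $\|K_0\|_F^2\le\varepsilon$. By (F4), the centered variable $\operatorname{tr}((2P-I)K_0)$ reaches $y/2$ with probability at most $e^{-cry^2/\varepsilon}$, which suffices.

Otherwise put $\theta=(k+1)/\varepsilon^2$ and $a=\|K_0\|_F^2/(k+1)$. We claim that
$$\sum_i\log(1+\theta\mu_i^2)\ge(k+1)\log(1+\theta a)\ge(k+1)\log(1/\varepsilon).$$
If $\mu_{k+1}^2\ge a$, the first $k+1$ terms prove this. If not, concavity gives $\log(1+\theta\mu_i^2)\ge(\mu_i^2/a)\log(1+\theta a)$ for $i>k$, and we sum over these $i$.

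Realize $I-P$ as the projection onto the span of a standard Gaussian $2r\times r$ matrix $Z$. The event $\|Z\|^2\le25r$ is independent of $P$ and has probability at least $1/2$. Hence
$$\mathbb P\{\|(I-P)K\|_F\le\varepsilon\}\le2\,\mathbb P\{\|Z^{\mathsf T}K\|_F^2\le25r\varepsilon^2\}\le2e^{25r\theta\varepsilon^2/2}\prod_i(1+\theta\mu_i^2)^{-r/2}.$$
This is at most $2(e^{25}\varepsilon)^{r(k+1)/2}\le2\varepsilon^{ry^2/16}$. ∎

### A.2 Proof of Propositions 2.1 and 2.2

**Proposition 2.1.** Take $n$ to be a sufficiently large multiple of $p/\rho^2$. With probability at least $1-\eta/4$, both $\|S_a-\Sigma_a\|\le\varepsilon_1\rho$; see [19]. Condition on such data. The protocol aborts if it exceeds its budget.

An integer vector in $\mathbb Z^q$ of norm at most $x\sqrt q$ takes $O(q\log(2+x))$ bits. Since $\|S_a\|\le3$, one approximate product costs $O(n+p\log(1/\rho))\lesssim p/\rho^2$ bits.

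By Hoeffding's lemma, the error of a product is centered and sub-Gaussian, with variance proxy
$$\frac3{2n}+\frac{\varepsilon_1^2\rho^2}{4p}\le\frac{\varepsilon_1^2\rho^2}p.$$
Its norm exceeds $3\varepsilon_1\rho$ with probability at most $e^{-p}$.

By Condition 2.3, $k\le s/4$. By interlacing, $A=Q(S_1-S_2)Q$ has $s'\ge s/2$ eigenvalues of modulus at least $0.9\rho$. Let $P$ project onto their eigenvectors, and write $y_t=Av_t+\zeta_t$. As long as the run has not stopped,
$$|Pv_{t+1}|\ge2|Pv_t|-\frac{2.5}\rho|P\zeta_t|,\qquad\text{so}\qquad|Pv_t|\ge2^t\Big(|Pv_0|-\frac{2.5}\rho\sum_{i<t}2^{-i-1}|P\zeta_i|\Big).$$
The subtracted term has mean at most $4\varepsilon_1\sqrt{s'/p}$. By the Paley–Zygmund inequality, $|Pv_0|\ge\frac12\sqrt{s'/p}$ with probability at least $3/16$. Thus the bracket is at least $\frac14\sqrt{s'/p}$ with probability at least $1/8$. Because $|Pv_t|\le1$, the run then stops in time.

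It follows that $\lceil32k/\eta\rceil$ runs give $k$ directions with probability at least $1-\eta/4$. Condition 2.3 makes $p$ large, so with probability at least $1-\eta/4$ every product error has norm at most $3\varepsilon_1\rho$. Assume this.

At a stop, $(y_t/|y_t|)^{\mathsf T}Av_t\ge0.39\rho$. By polarization, one candidate in Step 3 has $|w^{\mathsf T}Aw|\ge0.39\rho$. Therefore
$$e_jw_j^{\mathsf T}\Delta w_j\ge\rho/3,\qquad\big|c_j-w_j^{\mathsf T}(\Sigma_1+\Sigma_2)w_j/2\big|\le4\varepsilon_1\rho .$$
The score in Step 4 has mean at least $k\rho/7$ in class 1 and at most $-k\rho/7$ in class 2. Its variance is at most $8k$. By Chebyshev's inequality, its error is at most $392/(k\rho^2)<\eta/4$. The total cost is $\lesssim k\log(p/s)\,p/\rho^2$.

For the second task, train with target $\eta/2$. The sites then exchange their parts of the $k$ numbers $w_j^{\mathsf T}z$, with $O(\log p)$ bits each. This evaluates the score to within $1/p$ outside an event of probability $O(1/p)$, and the same Chebyshev argument applies. ∎

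**Proposition 2.2.** Let $z_1,z_2$ be the held-out observations, and let $n$ other observations remain in each class. For $w\in\{z,z_1,z_2\}$ and each remaining observation $x$, the sites send two independent integer roundings of their parts of $x^{\mathsf T}w/\sqrt p$. The product of the two resulting estimates is unbiased for $(x^{\mathsf T}w)^2/p$. The expected cost is $O(n)$, so a cap of $Cn/\eta$ bits is exceeded with probability at most $\eta/2$.

Let $q(w)$ be $p$ times the difference between the two class averages of these products. Put $F=\operatorname{tr}\Delta^2\ge s\rho^2$. For $w$ from class $a$,
$$\mathbb Eq(w)=\operatorname{tr}\Delta\Sigma_a,\qquad\operatorname{Var}q(w)\le C(F+p^2/n).$$
The two means differ by $F$. Choose the class $a$ for which $q(z_a)$ is nearer to $q(z)$. The error is at most $C/F+Cp^2/(nF^2)$, which is at most $\eta/2$ for the stated order of $n$. ∎

### A.3 Proof of Lemma 3.1

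Fix all the randomness of the protocol. Extend $U,V$ to independent uniform $d\times2r$ frames $U^+=(U,U')$ and $V^+=(V,V')$. Let $\mathbb Q$ be the joint law of these frames, the transcript, $Y$ and the extra observation. Define $\mathbb P$ in the same way, with $U^+V^{+\mathsf T}$ replacing $UV^{\mathsf T}$ in all observations.

**Step 1. Upper bound on $D(\mathbb Q\|\mathbb P)$.** Given $\beta$, the extra observation contributes at most $r$.

For the rest, condition on $U,V,XU,YV$, which have the same law under $\mathbb Q$ and $\mathbb P$. Under $\mathbb Q$, the remaining $d-r$ columns at the two sites are independent noise. Let $f,g$ be their densities given the transcript. The likelihood ratio $d\mathbb P/d\mathbb Q$ of the transcript and $Y$ is $T_\alpha f_{U'}(YV')$. Their contribution is thus
$$-\mathbb E\int g_{V'}\log T_\alpha f_{U'}\,d\gamma .$$
Replacing $U'$ by $-U'$ changes $\alpha$ to $-\alpha$. Lemma A.3, (F1) and (F2) therefore give
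$$D(\mathbb Q\|\mathbb P)\le r+5\alpha^2rB/d.\tag{A.2}$$

**Step 2. Lower bound.** Let $K$ be the symmetric part of $U^{+\mathsf T}\widehat MV^+$. Put $P=\operatorname{diag}(I_r,0)$ and $\varepsilon=2\sqrt{r/(d-r)}$, and define
$$\varphi=\frac r{32}\log\frac1\varepsilon\cdot\big(\operatorname{tr}(2P-I)K\big)_+^2\cdot1\{\|(I-P)K\|_F\le\varepsilon\}.$$
Under $\mathbb P$, the law of the data is unchanged when $(U^+,V^+)$ is replaced by $(U^+O,V^+O)$ for orthogonal $O$. Hence the law of $K$ is invariant under conjugation. Lemma A.5 gives $\mathbb P(\varphi\ge x)\le2e^{-2x}$ for $x>0$, so $\mathbb E_{\mathbb P}e^\varphi\le3$.

Under $\mathbb Q$, the frames $U',V'$ are independent of $\widehat M$ given $U,V$. By Markov's inequality, with conditional probability at least $1/2$,
$$\|(I-P)K\|_F\le\tfrac12\big(\|U'^{\mathsf T}\widehat M\|_F+\|\widehat MV'\|_F\big)\le\varepsilon .$$
The second inequality is unaffected by the sign of $U'$. So, with conditional probability at least $1/4$, it holds together with $\operatorname{tr}U'^{\mathsf T}\widehat MV'\le0$. On this event, $\operatorname{tr}(2P-I)K\ge\operatorname{tr}U^{\mathsf T}\widehat MV$. By (A.1),
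$$D(\mathbb Q\|\mathbb P)\ge\frac r{128}\log\frac1\varepsilon\cdot\mathbb E\big(\operatorname{tr}U^{\mathsf T}\widehat MV\big)_+^2-\log3 .$$
Comparison with (A.2) proves the lemma. ∎

### A.4 Proof of Theorem 3.1

The upper bound is Proposition 2.1. For the lower bound, let $h:\mathbb R^p\to\{\pm1\}$ be the trained classifier, with $+1$ denoting class 1. Put
$$\delta=\tfrac12-\eta,\qquad a_h(M)=\int h\,d\mathsf N_M-\int h\,d\mathsf N_{-M}.$$
For the classes $\mathsf N_{\pm M}$, the guarantee $R\le\eta$ says that $\mathbb Ea_h(M)\ge4\delta$. Site 2 may change the signs of its class-2 rows, so we can regard all training rows as drawn from $\mathsf N_M$.

**Step 1. From a classifier to an estimator.** For a standard Gaussian vector $Z=(Z_1,Z_2)\in\mathbb R^d\times\mathbb R^d$, define
$$\widehat M(x)=\mathbb E_Z\Big[h\big(\sqrt{2/3}\,x+\sqrt{1/3}\,Z\big)Z_1Z_2^{\mathsf T}\Big].$$
Bessel's inequality gives $\|\widehat M(x)\|_F\le1$.

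The function $\tilde h=T_{\sqrt{2/3}}h$ has mixed Hessian block $2\widehat M$, and $\int h\,d\mathsf N_M=\int\tilde h\,d\mathsf N_{3M/2}$. Differentiating in the covariance gives
$$\nabla_M\int h\,d\mathsf N_M=3\int\widehat M\,d\mathsf N_{3M/2}.\tag{A.3}$$
Consequently $a_h(M)=6\,\mathbb E\operatorname{tr}M^{\mathsf T}\widehat M(x)$, where $x\sim\mathsf N_{3\theta M/2}$ and $\theta$ is uniform on $[-1,1]$.

**Step 2. The case where $p/s$ is large.** Use (3.1) with $r=\lceil s/2\rceil$. Step 1 gives $\mathbb E\operatorname{tr}U^{\mathsf T}\widehat MV\ge2\delta/(3\alpha)$. By Lemma 3.1,
$$\delta^2\alpha^{-2}\log(d/r)\le C(1+\alpha^2B/d).$$
This proves the theorem once $p/s$ exceeds a constant depending on $\delta$.

**Step 3. The case where $p/s$ is bounded.** It remains to show $B\gtrsim p/\rho^4$. Take $M=\alpha O$, with $O$ uniform on $SO(d)$. We first bound the information available to site 2, obtaining a bound of the type in [8].

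For fixed $O$, write
$$XO=\sqrt\alpha\,Z+\sqrt{1-\alpha}\,X',\qquad Y=\sqrt\alpha\,Z+\sqrt{1-\alpha}\,Y',$$
where $Z$ is standard Gaussian and independent of $(X',Y')$. Independent $X',Y'$ give rows from $\mathsf N_M$. Correlation $-\alpha/(1-\alpha)$ between them gives rows from $\mathsf N_0$.

Apply Lemma A.3 and (F1) conditionally on $Z$. After averaging over transcripts, both terms in that lemma are relative entropies and hence nonnegative. So the law of the transcript and $Y$ under $\mathsf N_M$ has relative entropy at most $C\alpha^2B$ with respect to its law under $\mathsf N_0$.

By (A.3), the function $O\mapsto a_h(\alpha O)$ is $6\alpha$-Lipschitz. It has mean zero, because $Ox$ and $-Ox$ have the same law for every $x$. Under $\mathsf N_0$, the classifier is independent of $O$. Thus (A.1) and (F4) give
$$4\delta\theta\le C\alpha^2B+C\theta^2\alpha^2/d\qquad\text{for all }\theta>0 .$$
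Optimizing over $\theta$ yields $B\ge c\delta^2d/\alpha^4$. ∎

### A.5 Proof of Lemma 3.2

The following construction is used here and in Section A.6. We may assume that $m$ is large.

Fix the shared randomness. Let each site first multiply its data on the right by a private uniform orthogonal matrix. This preserves both laws of the transcript and makes the factors in (F1) invariant. The planted directions may then be placed wherever convenient.

Let $\omega$ consist of the transmitted bits and at most $m/2$ published columns from each site. Under $P_0$, given $\omega$, the remaining $m'\ge m/2$ columns have independent invariant densities $f,g$. Write $f_i,g_i$ for their marginals on $i$ columns.

Let $P_i$ make $i$ pairs of unpublished columns $\alpha$-correlated, and write $\mathbb E_i$ for its expectation. The likelihood ratio of $\omega$ is $L_i=\langle f_i,T_\alpha g_i\rangle$. With $L=L_1$, we have
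$$\mathbb E_0(L_2-2L+1)=0.\tag{A.4}$$
It suffices to bound the distance between the laws of $\omega$ under $P_1$ and $P_0$.

**Step 1. Smoothing.** Let $\tau$ be a small absolute constant. Give the sites data with correlation $\alpha'=\alpha/\tau^2$, and let each begin by replacing its data $X$ with $\tau X+\sqrt{1-\tau^2}\,Z$, using private Gaussian noise. This simulates the original problem. We use $\alpha'$ in the definition of $P_i$ and $L_i$, and choose $\alpha_0$ so that $\alpha'\le1/6$.

Call $\omega$ *good* if its transcript has $P_0$-probability at least $e^{-4m}$ given the published columns. Since $B\le m$, (F1) shows that $\omega$ fails to be good with probability at most $e^{-m}$ under each of $P_0$ and $P_1$.

For good $\omega$, we have $f=T_\tau f^0$ for an invariant density $f^0\le e^{4m}$. Let $h$ be a polynomial of degree $1\le k\le m'$ in two columns, with $\|h\|_2=1$. Put $\bar h(X)=\mathbb E_U|h(XU)|$, where $U$ is a uniform two-frame, and let $q=\lceil m'/k\rceil$. Invariance, Hölder's inequality, Lemma A.1 and (F3) give
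$$|\langle f_2^0,h\rangle|\le\langle f^0,\bar h\rangle\le e^{4m/q}\|\bar h\|_q\le e^{8k}\big(\mathbb E\Lambda^{kq/2}\big)^{1/q}\le C^k .$$
Here $\sqrt\Lambda$ is the operator norm of $q$ independent two-frames placed side by side. The last inequality follows from $kq\le2m'$ and Lemma A.2, applied separately to their first and second columns.

For $k>m'$, the same bound follows from $f^0\le e^{4m}$. Choosing $\tau$ small, and arguing likewise for $g$, we obtain
$$\|f_2\|_2\le2,\qquad\|g_2\|_2\le2.\tag{A.5}$$

**Step 2. Pinning.** Let $\omega_j$ contain the transcript and the first $j$ columns from each site. Let $I_j$ be the mutual information, under $P_0$, between $\omega_j$ and the last pair of columns. This sequence is nondecreasing, and (F2) gives $I_j\le2B/m$ for $j\le m/2$. So some $j<\lfloor m/2\rfloor$ has $I_{j+1}-I_j\le CB/m^2$. For $\omega=\omega_j$, these bounds read
$$\mathbb E_0(\operatorname{Ent}f_1+\operatorname{Ent}g_1)\le\frac{2B}m,\qquad\mathbb E_0\big[D(f_2\|f_1^{\otimes2})+D(g_2\|g_1^{\otimes2})\big]\le\frac{CB}{m^2}.\tag{A.6}$$

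**Step 3. Comparison of $L_2$ and $L^2$.** Put $A=f_2-f_1^{\otimes2}$, $A'=g_2-g_1^{\otimes2}$, $\phi=T_{\alpha'}g_1$ and $\psi=T_{\alpha'}f_1$. Then
$$L_2-L^2=\langle A,\phi^{\otimes2}\rangle+\langle A',\psi^{\otimes2}\rangle+\langle A,T_{\alpha'}A'\rangle .$$
Suppose $\omega$ is good. Factor a difference of densities into the difference and the sum of their square roots. Hölder's inequality and (A.5) give
$$\|A\|_{4/3}^2\le CD(f_2\|f_1^{\otimes2}),\qquad\|g_1-1\|_{4/3}^2\le C\operatorname{Ent}g_1,$$
and likewise with the sites exchanged.

The function $A$ is even in each column and has zero marginals, so its Hermite expansion starts at degree four. Similarly, that of $g_1-1$ starts at degree two. By (F3),
$$|\langle A,T_{\alpha'}A'\rangle|\le C\alpha^4\|A\|_{4/3}\|A'\|_{4/3},\qquad\|\phi-1\|_4^2\le C\alpha^4\operatorname{Ent}g_1 .$$
The term $\langle A,\phi^{\otimes2}\rangle$ is the covariance of two among $m'$ exchangeable variables. Therefore
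$$\langle A,\phi^{\otimes2}\rangle\ge-\frac{\langle f_1,(\phi-1)^2\rangle}{m'-1}\ge-\frac{C\alpha^4}m\operatorname{Ent}g_1 .$$
The term with $\psi$ is treated in the same way.

By (A.6), $\mathbb E_0[L_2-L^2;\text{good}]\ge-C\alpha^4B/m^2$. For the other $\omega$, use $L_2-2L+1\ge-2L$. Then (A.4) gives
$$\mathbb E_0[(L-1)^2;\text{good}]\le C\alpha^4B/m^2+2e^{-m}.$$
The total variation distance equals $\mathbb E_0(1-L)_+$, so the lemma follows. ∎

### A.6 Proof of Lemma 3.3

When $B\gg m$, the bound (A.5) is unavailable. We replace it by a tail bound and by averaging over blocks of columns. Put
$$\lambda=1+B/m,\quad t=\lceil\log m\rceil,\quad J_0=te^{C_1\lambda},\quad J=C_2J_0^2,\quad b=\lceil tJ^2\rceil,\quad\kappa=\lambda b^2/m,$$
where $C_1,C_2$ are large absolute constants. We prove that the distance is at most $C\sqrt\kappa$, which implies the lemma. We may assume $b\le\sqrt m$.

**Step 1. A sequence of disclosures.** Use the private rotations of Section A.5, without smoothing. Divide the columns into $\ell=\lfloor m/b\rfloor$ blocks of size $b$, leaving any remainder unpublished. Under $P_1$, take the planted directions $u,v$ uniformly in the last block. Under $P_2$, plant an independent second pair in block $\ell-1$.

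Let $\omega_0$ be the transcript. Given $\omega_j$, define $f,g,L$ as in Section A.5, and put $\phi=T_\alpha g_1$. Let $\bar\phi$ be the average of $\phi(Xw)$ over unit vectors $w$ supported on the unpublished columns.

Site 1 announces whether $\bar\phi>2L$. Site 2 makes the corresponding announcement, also based on $\omega_j$. Both then publish blocks $2j+1$ and $2j+2$. Adding all this to $\omega_j$ defines $\omega_{j+1}$.

Continue up to $j_*=\lfloor\ell/4\rfloor$. At every stage, the factors in (F1) are invariant in the unpublished columns, and at most $\lambda m$ bits have been transmitted.

**Step 2. A tail bound for the planted column.** Fix a stage, and let $\xi_0$ be the planted column at site 1. The likelihood ratio of $(\omega,\xi_0)$ under $P_1$ against $P_0$ is $\phi(\xi_0)$. We claim that
$$q:=P_1(\mathcal B)\le m^{-2},\qquad\mathcal B=\{\phi(\xi_0)>e^J\}.\tag{A.7}$$
Suppose instead that $q>m^{-2}$.

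By invariance, take the planted pair to be coordinate columns. Let $\xi_1,\dots,\xi_t$ be further unpublished columns at site 1, and put $\Xi=(\xi_0,\dots,\xi_t)$. Let $\mathbb Q$ be the law of $(\omega,\Xi)$ under $P_1(\cdot\mid\mathcal B)$. Let $\mathbb P$ be its law when all $t+1$ column pairs are planted.

*Upper bound on $D(\mathbb Q\|\mathbb P)$.* Let $\zeta$ consist of the published columns and the first planted pair, and let $\pi$ denote all transmitted bits. The event $\mathcal B$ is determined by $(\zeta,\pi)$.

Under $P_1$, given $(\zeta,\pi)$, the $t$ further columns at the two sites have independent even densities $\tilde f,\tilde g$. Planting these columns multiplies the law of $(\zeta,\pi,\Xi)$ by $T_\alpha\tilde g(\xi_1,\dots,\xi_t)$. By Lemma A.3, (F1) and (F2),
$$-\int\tilde f\log T_\alpha\tilde g\,d\gamma\le\frac{Ct}m\log\frac1{P_1(\pi\mid\zeta)}.$$
By Jensen's inequality, the logarithm on the right has mean at most $\log(2^{\lambda m}/q)$ given $\mathcal B$. Hence
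$$D(\mathbb Q\|\mathbb P)\le\log\frac1q+\frac{Ct}m\log\frac{2^{\lambda m}}q\le Ct\lambda,\tag{A.8}$$
where $C$ does not depend on $C_1$ or $C_2$.

*Lower bound.* Let $X$ now denote the $m'$ unpublished columns, and put $\sigma_X=\sigma\{w:\phi(Xw)>e^J\}$. For fixed $\omega$, Markov's inequality gives $\gamma(\phi>e^J)\le e^{-J}$. For standard Gaussian $X$, Lemmas A.1 and A.2 then give
$$\mathbb E\sigma_X^{m'}\le\mathbb Ee^{-m'J/\Lambda}\le e^{-m'\sqrt J}+\Pr(\Lambda>\sqrt J)\le3e^{-2m'J_0},$$
provided $C_2$ is large. Under $P_1$, the matrix $X$ is standard Gaussian given the published columns. Markov's inequality and a union bound over the at most $2^{\lambda m}$ values of $\pi$ yield
$$P_1(\sigma_X>e^{-J_0})\le e^{-m}.\tag{A.9}$$

Define the rank of the planted direction by
$$\mathcal R=\sigma\{w\in S^t:\phi(\Xi w)\ge\phi(\xi_0)\}.$$
Under $\mathbb P$, the pairs $(\omega,\Xi)$ and $(\omega,\Xi O)$ have the same law for every orthogonal $O$. Therefore $\mathbb P(\mathcal R\le x)\le x$.

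To bound $\mathcal R$ under $P_1$, let $w,w'$ be independent uniform unit vectors in a uniform $(t+1)$-dimensional subspace of $\mathbb R^{m'}$. Put $A_y=\{w:\phi(Xw)>\max(y,e^J)\}$. If $\sigma_X\le e^{-J_0}$, then Lemma A.4(b) gives
$$\begin{aligned}\mathbb E_{w,w'}\big[\phi(Xw);\ \phi(Xw')\ge\phi(Xw)>e^J\big]&\le\int_0^\infty\Pr(w,w'\in A_y)\,dy\\&\le\vartheta\,\mathbb E_w\big[\phi(Xw);\ \phi(Xw)>e^J\big],\end{aligned}$$
where $\vartheta=(2t/J_0)^{t/2}$.

Average this under $P_0$. By invariance, the weight $\phi(Xw)$ converts $P_0$ into $P_1$ with planted direction $w$. Together with (A.9), this gives
$$\mathbb E_{\mathbb Q}\mathcal R\le\vartheta+m^2e^{-m}=:x_0 .$$
Applying (A.1) to the event $\{\mathcal R\le2x_0\}$, we get
$$D(\mathbb Q\|\mathbb P)\ge\tfrac12\log\frac1{2x_0}-\log2 .$$
Since $\vartheta=(2e^{-C_1\lambda})^{t/2}$ and $t\lambda\le\sqrt m$, this contradicts (A.8) for large $C_1$ and $m$. This proves (A.7). The same argument applies at site 2.

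**Step 3. Choice of a stage.** Let $K_j$ be the relative entropy of $\omega_j$ under $P_1$ with respect to $P_0$. By data processing, $K_j\le\mathbb E_1\log\phi(\xi_0)$.

By (F1), $P_1(\log\phi(\xi_0)>x)\le2^{\lambda m}e^{-x/2}$. So $\log_+\phi(\xi_0)$ has second moment at most $C(\lambda m)^2$. Cauchy–Schwarz and (A.7) give $K_j\le J+C\lambda$.

Let $I_j$ be the mutual information, now under $P_1$, between $\omega_j$ and block $\ell-1$ of both sites. The unpublished, unplanted blocks are independent a priori and exchangeable given $\omega_j$. Thus (F2) gives $I_j\le C\lambda b$.

Both sequences are nondecreasing. Hence some $j<j_*$ satisfies
$$(K_{j+1}-K_j)+(I_{j+1}-I_j)\le C\kappa.\tag{A.10}$$
Fix this $j$ and put $\omega=\omega_j$. We draw two consequences.

First, let $p_i=P_i(\bar\phi>2L\mid\omega)$. By invariance,
$$p_1=\mathbb E_0[\bar\phi/L;\ \bar\phi>2L\mid\omega]\ge2p_0 .$$
The announced bit therefore has conditional relative entropy at least $(\sqrt{p_1}-\sqrt{p_0})^2\ge p_1/12$. By (A.10) and the chain rule,
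$$P_1(\bar\phi>2L)\le C\kappa.\tag{A.11}$$

Second, let $F_1,F_2$ be the marginals of $f$ on one and two blocks, and define $G_1,G_2$ from $g$. Let $F_1',F_2'$ be the laws under $P_1(\cdot\mid\omega)$ of one and two unplanted blocks at site 1.

The increment of $K_j$ bounds $\mathbb E_1D(F_2'\|F_2)$, and hence also $\mathbb E_1D(F_1'\|F_1)$. The increment of $I_j$ bounds $\mathbb E_1D(F_2'\|F_1'\otimes F_1')$. The triangle inequality for $H$, applied at both sites, gives
$$\mathbb E_1\mathcal H\le C\kappa,\qquad\mathcal H=H^2(F_2,F_1^{\otimes2})+H^2(G_2,G_1^{\otimes2}).\tag{A.12}$$

**Step 4. Truncation.** Let $X_\ell,Y_\ell$ be the last blocks. Put $\phi^*=\phi1\{\phi\le e^J\}$, and let $\phi^*_\ell$ be the average of $\phi^*(X_\ell w)$ over $w\in S^{b-1}$. Call site 1 *regular* if
$$\phi(X_\ell u)\le e^J\qquad\text{and}\qquad\phi^*_\ell\le2C_3L,$$
where $C_3$ is a large absolute constant. Define regularity at site 2 in the same way.

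We have $P_1(L<e^{-J})\le e^{-J}\le m^{-2}$. On the event $\{L\ge e^{-J},\ \bar\phi\le2L\}$, the function $\psi(w)=\phi^*(Xw)/(2L)$ satisfies Lemma A.4(a) with exponent $t$. Thus
$$\mathbb E_W[\psi_W;\ \psi_W>C_3]\le C_3^{1-t}C^t\le m^{-2}.$$
Under $P_0$, invariance allows us to treat the last block as a uniform $b$-dimensional subspace. Changing measure by $\phi(X_\ell u)$ gives
$$P_1\big\{L\ge e^{-J},\ \bar\phi\le2L,\ \phi(X_\ell u)\le e^J,\ \phi^*_\ell>2C_3L\big\}\le\mathbb E_0[2L]\,m^{-2}=2m^{-2}.$$
Let $\varepsilon(\omega)$ be the $P_1$-conditional probability that some site is not regular. Combining the above with (A.7) and (A.11), we obtain
$$\mathbb E_1\varepsilon\le C\kappa.\tag{A.13}$$

**Step 5. Comparison of $L_2$ and $L^2$.** Let $\nu$ be the law of $(X_\ell,Y_\ell,u,v)$ under $P_1(\cdot\mid\omega)$. Its density with respect to the unconditional law is $F_1(X_\ell)G_1(Y_\ell)/L$. With $\chi_1=F_2/F_1^{\otimes2}$ and $\chi_2=G_2/G_1^{\otimes2}$, it follows that
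$$L_2=L^2\iint\chi_1\chi_2\,d\nu\,d\nu .$$

Restrict $\nu$ to the event that both sites are regular, obtaining a measure $\nu'$ of mass $1-\varepsilon$. Its $X_\ell$-marginal has density $hF_1$, where $0\le h\le2C_3$. At least $\ell/2$ blocks are exchangeable under $f$, so
$$\iint\chi_1\,d\nu'd\nu'=\langle F_2,h^{\otimes2}\rangle\ge(1-\varepsilon)^2-\frac C\ell,\qquad\iint(\sqrt{\chi_1}-1)^2d\nu'd\nu'\le C\mathcal H .$$
The same bounds hold for $\chi_2$. Integrate the elementary inequality
$$\chi_1\chi_2\ge2\sqrt{\chi_1\chi_2}-1\ge\chi_1+\chi_2-1-2(\sqrt{\chi_1}-1)^2-2(\sqrt{\chi_2}-1)^2$$
against $\nu'\otimes\nu'$. This yields
$$L_2\ge L^2(1-\mathcal E),\qquad\mathcal E=C(\varepsilon+\mathcal H+1/\ell).\tag{A.14}$$
By (A.12) and (A.13), $\mathbb E_1\mathcal E\le C\kappa$.

Finally, we check that
$$L_2-2L+1\ge(\sqrt L-1)^2-12L\mathcal E .$$
For $L\le4$, this follows directly from (A.14). For $L>4$ and $\mathcal E\le1/4$, it follows from $L_2\ge3L$. For $\mathcal E>1/4$, it follows from $L_2\ge0$.

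Taking expectations and using (A.4), we conclude that
$$\mathbb E_0(\sqrt L-1)^2\le12\,\mathbb E_1\mathcal E\le C\kappa .$$
The total variation distance is therefore at most $C\sqrt\kappa$. ∎

### A.7 Proof of Theorem 3.2 and Corollary 3.1

Use (3.1) with $r=\lceil s/2\rceil$, and fix the class of $z$. After fixed sign changes at site 2, all rows, including $z$, follow $\mathsf N_M$. These sign changes preserve $\mathsf N_0$.

Pass from $\mathsf N_0$ to $\mathsf N_M$ by adding one pair of singular vectors at a time. At step $i$, give both sites the first $i-1$ pairs and all the data along them. These act as shared randomness. What remains is the testing problem of Section 3.2 in dimension $m=d-i+1\ge d/2$.

If $R\le\eta$, the two classes of $z$ give transcripts at total variation distance at least $1-2\eta$. Comparing each with the transcript under $\mathsf N_0$ gives
$$1-2\eta\le2r\max_{d/2\le m\le d}\operatorname{Adv}(m,\rho/2,B).\tag{A.15}$$

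For $B\le p/4$ and $\rho\le2\alpha_0$, Lemma 3.2 turns this into
$$1-2\eta\le Cs\rho^2\sqrt B/p+Cpe^{-p/8}.\tag{A.16}$$
Condition 2.3 makes the last term at most $(1-2\eta)/2$. This proves the lower bound in (i). Substituting Lemma 3.3 into (A.15) proves the lower bound in (ii). The upper bounds are Propositions 2.2 and 2.1, respectively.

The lower bound in Corollary 3.1 is immediate from Lemma 3.3. For the upper bound, let $S$ be the sample second-moment matrix. Run Steps 1 and 2 of Section 2.1 with $S-I$ in place of $S_1-S_2$, taking $\rho=\alpha$ and $s=2$. Each run costs $O(p\log p)$ bits. By Section A.2, a run stops with probability at least $1/8$ under the alternative, once the data satisfy the norm bound used there. Under the null, a run stops with probability tending to zero. Rejecting when one of a sufficiently large constant number of runs stops gives the required test. ∎
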